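# THE PRICE OF PURE STRATEGIES IN INFINITELY REPEATED MATRIX GAMES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $A=\|a(i,j)\|$ be an $r\times s$ matrix with entries in $[0,1]$ and rows $a_1,\dots,a_r$. At play $t$ an experimenter chooses a row $y_t$, nature chooses a column $x_t$, and the experimenter receives $a(y_t,x_t)$. His strategy is *pure* if $y_t$ is a function of $x_1,\dots,x_{t-1}$. Let $Q(t)\in\mathbb R^s$ count the occurrences of each column in the first $t$ plays, and put $F(v)=\max_i\langle a_i,v\rangle$. Given a probability vector $q$, define the *discrepancy* and the *loss* by

$$D_N=\max_{t\le N}|Q(t)-tq|,\qquad L_N=NF(q)-\sum_{t\le N}a(y_t,x_t),$$

where $|\cdot|$ is the Euclidean norm.

Hannan [8] and Blackwell [3] found mixed strategies that do as well on average as the best row. Against arbitrary sequences no pure strategy can do this in general (Cover [5]). Baum, Ferguson and Katz [2] proved that a pure strategy can when nature's frequencies converge, that is, when $D_N=o(N)$. Their strategy is a best reply to the past, revised at lacunary times.

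We determine how far their theorem can be sharpened. It is possible to have $L_N\le\Lambda(1+D_N)$ for all sequences and all $N$, so that any shortfall in the average payoff disappears as fast as the frequencies converge. With mixed strategies, $\Lambda$ can be chosen independently of the number of rows. With pure strategies and five or more columns it cannot. For fixed $s\ge5$ and large $r$, the least $\Lambda$ that serves for all $r\times s$ matrices lies between constant multiples of

$$(\log r)^{(s-4)/(s-2)}\qquad\text{and}\qquad(\log r)^{(s-4)/(s-2)}\log\log r .$$

For $s\le4$ it is $O((\log\log r)^3)$. We do not determine whether the powers of $\log\log r$ are needed.

Later work on regular sequences treats convex sets of actions, hence mixed strategies. It measures how far individual plays are from a prediction [11], or assumes independent plays [1]. We know of no earlier estimates of $\Lambda$.

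Several ideas in the proofs are borrowed. Lemma 1 modifies the dual problem of optimal transport, where stability is deduced from strong convexity in [6] and through Moreau envelopes in [13]. Its exponent is related to Dudley's bound for approximating convex bodies [7]. Part 2 uses cutting planes as they are used in learning theory [9]. Part 3 combines Hannan's perturbation with the monotonicity argument for Steiner points in [4] and [12].

**2. Example.** Take the $2\times2$ identity matrix, so that the experimenter is guessing a binary sequence. Let $S(t)$ be the excess of ones over zeros. Nature can keep $|S(t)|\le2$ while arranging that $S(2^k)=2(-1)^k$ for $k\ge2$. Then $q=(\frac12,\frac12)$ and $D_N$ is bounded. The strategy of [2] that guesses, throughout $(2^k,2^{k+1}]$, the majority at time $2^k$ loses 2 in each block. Its loss therefore grows like $\log N$.

Guessing the current *minority* earns at least $(N-|S(N)|)/2$. Among rows that are equally good against $q$, one should back a row that has fallen behind. The difficulty is that rows must be discarded as $q$ becomes better known.

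The exponent arises as follows. If the tied rows form a grid of mesh $1/\ell$ in $m$ dimensions, nature can extract about $D_N/\ell^2$ by discrediting the row in use. It can do so about $\ell^m$ times in a matrix with $\exp O(\ell^m)$ rows. One of the $s-1$ degrees of freedom of $q$ is spent on naming the rows to be discredited, which leaves $m=s-2$.

**3. Main result.** Let $\Sigma$ be the simplex of probability vectors in $\mathbb R^s$, let $H=\{v:\sum_j v_j=0\}$, and put $m=s-2$. The positive constants $c$, $C$, and those implied by $O$, depend only on $s$ and may change from line to line.

THEOREM. *Let $s\ge4$, $r\ge r_0(s)$ and $\alpha=(s-4)/(s-2)$. All matrices below are $r\times s$ with entries in $[0,1]$.*

(a) *There are a matrix and a number $D_0=D_0(r,s)$ with the following property. For every $D\ge D_0$ and every pure strategy, there are $q\in\Sigma$, an infinite sequence with $|Q(t)-tq|\le D$ for all $t$, and an $N$ such that*
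$$L_N\ge c\,(\log r)^{\alpha}D .$$

(b) *Every matrix has a pure strategy such that, for all sequences, all $q\in\Sigma$ and all $N$,*
$$L_N\le \begin{cases}C(\log r)^{\alpha}(\log\log r)(1+D_N),& s\ge5,\\ C(\log\log r)^3(1+D_N),& s=4.\end{cases}$$

(c) *Every matrix has a mixed strategy such that $\mathbf E L_N\le C(1+D_N)$ for all sequences, all $q\in\Sigma$ and all $N$.*

Parts (b) and (c) extend to smaller matrices by repeating rows and adding unused columns.

In the first lemma, $B_\tau$ is the closed ball of radius $\tau$ about the origin in $\mathbb R^m$, $\|\nu-\nu'\|$ is the total variation distance, and $I(h)=\int_h^1\tau^{-m/2}d\tau$.

LEMMA 1. *To each finitely supported probability measure $\nu$ on $B_1$ one can attach numbers $w_\nu(b)$, $b\in\operatorname{supp}\nu$, so that the functions*
$$\Phi_\nu(x)=\max_{b\in\operatorname{supp}\nu}\big(\langle b,x\rangle-w_\nu(b)\big)$$
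*vanish at the origin and satisfy, for all $\nu,\nu'$ and $0<h\le\frac12$,*
$$\max_{B_1}|\Phi_\nu-\Phi_{\nu'}|\le C\big(h^2+I(h)^2\|\nu-\nu'\|\big).$$

LEMMA 2. *Let $\Lambda\ge1$. Suppose that for each integer $D\ge1$ some pure strategy has $L_N\le\Lambda D$ whenever $D_N\le D$. Then a single pure strategy always has $L_N\le C\Lambda(1+D_N)$. The same holds for mixed strategies and expected losses.*

PROOF OF LEMMA 1. Let $\mathcal V$ be the convex set of convex functions $v$ on $\mathbb R^m$ whose gradient is 1-Lipschitz and has norm at most 1. Let $\varphi$ be the probability density proportional to $e^{-|y|}$, and let $\eta=1/(4m+4)$. Define

$$W_v(b)=\max_y\big(v(y)-\tfrac12|y-b|^2\big),\qquad G(v)=\int\big(\eta|\nabla v|^2-v\big)\varphi,\qquad J_\nu(v)=\int W_v\,d\nu+G(v).$$

Adding a constant to $v$ leaves $J_\nu$ unchanged, so by the Arzelà–Ascoli theorem $J_\nu$ has a minimizer $v\in\mathcal V$. Fix one, and put $w_\nu=W_v$ on $\operatorname{supp}\nu$. Adjust the additive constant so that $\Phi_\nu(0)=0$.

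We claim that the convex conjugate $v^*$ satisfies

$$v^*(x)=\Phi_\nu(x)+\tfrac12|x|^2\qquad(x\in B_1).\tag{1}$$

Let $\tilde v(y)=\max_{x\in B_1}(\langle x,y\rangle-\frac12|x|^2-\Phi_\nu(x))$. As the conjugate of a 1-strongly convex function with domain $B_1$, it belongs to $\mathcal V$. Conjugating the inequalities $v(y)\le W_v(b)+\frac12|y-b|^2$ gives $v^*\ge\Phi_\nu+\frac12|x|^2$. Since $v^*=\infty$ outside $B_1$, it follows that $v\le\tilde v$. Also, for $b\in\operatorname{supp}\nu$, the inequality $\Phi_\nu(x)\ge\langle b,x\rangle-W_v(b)$ gives $W_{\tilde v}(b)\le W_v(b)$. Finally, integration by parts gives

$$G(\tilde v)-G(v)=-\int(\tilde v-v)\big[\varphi+\eta\operatorname{div}(\varphi\nabla(\tilde v+v))\big]\le-\tfrac12\int(\tilde v-v)\varphi ,$$

because the divergence is at most $(2m+2)\varphi$ in absolute value almost everywhere. Minimality forces $\tilde v=v$, which proves (1).

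Let $v'$ be the minimizer for $\nu'$, let $f=v'-v$, and let $\Omega$ be the oscillation of $f$ on $B_2$. For $b\in B_1$, the maximum defining $W_v(b)$ is attained at a point $y=b+\nabla v(y)\in B_2$. For $x\in B_1$, by (1), the supremum defining $v^*(x)$ is attained at $y=x+b\in B_2$, where $b$ attains $\Phi_\nu(x)$. The same holds for $v'$. Hence, on $B_1$, both $W_{v'}-W_v$ and $\Phi_\nu-\Phi_{\nu'}$ lie between the extreme values of $f$ on $B_2$. In particular $\max_{B_1}|\Phi_\nu-\Phi_{\nu'}|\le\Omega$.

Since $W_v(b)$ is convex in $v$, minimality gives $J_\nu(v')-J_\nu(v)\ge\eta\int|\nabla f|^2\varphi$. Adding the symmetric inequality, we obtain

$$2\eta\int|\nabla f|^2\varphi\le\int(W_{v'}-W_v)\,d(\nu-\nu')\le\Omega\|\nu-\nu'\|.$$

Thus $X=\|\nabla f\|_{L^2(B_3)}$ is at most $C(\Omega\|\nu-\nu'\|)^{1/2}$.

Let $f_\tau(y)$ be the mean of $f$ over the ball of radius $\tau$ about $y$. As $\nabla f$ is 2-Lipschitz, $|f-f_h|\le h^2$. For $y\in B_2$ and $\tau\le1$, Schwarz's inequality bounds both $|\partial_\tau f_\tau|$ and $|\nabla f_\tau|$ by $C\tau^{-m/2}X$. Passing from $f$ to $f_h$ to $f_1$, and using $I(h)\ge\frac12$, we find

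$$\Omega\le2h^2+CI(h)X\le2h^2+\tfrac12\Omega+CI(h)^2\|\nu-\nu'\|.$$

The lemma follows.

PROOF OF LEMMA 2. Run the strategies for $D=1,2,4,\dots$ in turn, each starting afresh. Abandon a run as soon as the columns it has seen have discrepancy greater than $D$ from every $p\in\Sigma$.

A run with parameter $D$ and count vector $Q'$ earns at least $F(Q')-C\Lambda D$. To see this, discard its last play and apply the hypothesis with a $p$ that fits the rest. A run with $D\ge2D_N$ is not abandoned by time $N$, so the parameters used have sum $O(1+D_N)$. By subadditivity, the numbers $F(Q')$ have sum at least $F(Q(N))\ge NF(q)-CD_N$. This proves the lemma.

PROOF OF THE THEOREM. We take the three assertions in order.

PART 1. We prove (a).

*The matrix.* Let $\ell$ be the largest integer with $\ell^m3^{m\ell^m}\le r$. Then $\ell\ge c(\log r)^{1/m}$, and we may assume $\ell\ge s$. Write $H$ as the orthogonal sum of $\mathbb R^m$ and the line through a unit vector $\zeta$. Let $q^0$ be the center of $\Sigma$, and put

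$$\Gamma=\{1/\ell,2/\ell,\dots,1\}^m,\qquad n=\ell^m-1 .$$

A *walk* $\sigma$ is a sequence $v_1,\dots,v_n$ in $\Gamma$ that starts at a fixed corner and satisfies $\|v_k-v_{k-1}\|_\infty\le1/\ell$. Every walk misses a point of $\Gamma$. Encode the step $v_k-v_{k-1}$ by a digit $\sigma_k\in\{0,\dots,3^m-1\}$, with $\sigma_1=0$. Set

$$\theta_1=\frac1\ell,\qquad\theta_{k+1}=\frac{\theta_k^2}{4\cdot3^mn^2},\qquad z_k(\sigma)=\sum_{i\le k}\sigma_i\theta_i,\qquad z(\sigma)=z_n(\sigma).$$

Then

$$0\le z(\sigma)-z_k(\sigma)\le\theta_k^2/(2n^2).\tag{2}$$

Consequently $|z_k(\sigma)-z(\sigma')|\ge\theta_k/2$ if $\sigma$ and $\sigma'$ differ among their first $k$ points.

For each walk $\sigma$ and each $b\in\Gamma$ that it misses, include the row

$$b+2z(\sigma)\zeta-z(\sigma)^2(1,\dots,1).$$

There are at most $r$ such rows; repeat one to obtain exactly $r$. The entries are $O(1)$, so rescaling them affinely into $[0,1]$ changes losses by a constant factor. We work with the unscaled rows. Against $q^0+z\zeta$, the row $(\sigma,b)$ pays $z^2-(z-z(\sigma))^2$. Its projection on $H$ is $g=b+2z(\sigma)\zeta$.

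*Nature's play.* Fix a pure strategy and a large integer $D$. Nature builds a walk $\sigma$ in stages. In stage $k$ it has chosen $v_1,\dots,v_k$, and it aims at the frequencies $q^k=q^0+z_k(\sigma)\zeta$. By (2), all coordinates of $q^k$ are at least $1/(2s)$. Hence, with $\beta=1/(4s)$ and $\mathbf e_j$ the coordinate vectors,

$$\min_j\langle w,\mathbf e_j-q^k\rangle\le\tfrac12\min_jw_j\le-\beta|w|\qquad(w\in H).$$

Nature maintains a vector $u\in H$, initially zero. At each play it computes the experimenter's row, whose projection is $g$. It chooses the column $j$ that minimizes $\langle g+u,\xi\rangle$, where $\xi=\mathbf e_j-q^k$, and replaces $u$ by $u'=u+\xi/D$. Since $|\xi|^2\le2$,

$$\langle g,\xi\rangle+\tfrac D2\big(|u'|^2-|u|^2\big)\le-\beta|g+u|+1/D.\tag{3}$$

As $|g|\le C$, this shows that $|u|$ decreases whenever it exceeds a constant. Thus $|u|\le C$ always.

Let $P$ be the projection of $-u$ on $\mathbb R^m$. Stage $k$ ends as soon as $\|P-b_k\|_\infty\le1/(4\ell)$ for some $b_k\in\Gamma\setminus\{v_1,\dots,v_k\}$. If $k<n$, nature then obtains $v_{k+1}$ by moving $v_k$ one step toward $b_k$ in every coordinate in which they differ. The construction stops when stage $n$ ends, or earlier if a stage $k$ has lasted $nD/\theta_k^2$ plays without ending. Let $N$ be the number of plays made. Then $N\le TD$, where $T=\sum_kn/\theta_k^2$ does not depend on $D$.

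Complete the walk arbitrarily, and put $q=q^0+z(\sigma)\zeta$. After time $N$, continue the same rule with $q$ in place of $q^k$. By (2), for every $t$,

$$|Q(t)-tq|\le D|u|+\sum_{k=1}^n\frac{nD}{\theta_k^2}\cdot\frac{\theta_k^2}{2n^2}\le CD.\tag{4}$$

*The loss.* We have $F(q)=z(\sigma)^2\ge z_k(\sigma)^2$. In stage $k$, a play of the row $(\sigma',b)$ pays $z_k(\sigma)^2-(z_k(\sigma)-z(\sigma'))^2+\langle g,\xi\rangle$. Summing (3) therefore gives

$$L_N\ge\sum_{t\le N}\Big[(z_k(\sigma)-z(\sigma'))^2+\beta\|b-P\|_\infty\Big]-T.\tag{5}$$

Here $k$, $\sigma'$ and $b$ refer to play $t$, and $P$ has its value just before that play.

Suppose that some stage $k$ fails to end. At each of its plays, either $\sigma'$ differs from $\sigma$ among the first $k$ points, or $b\notin\{v_1,\dots,v_k\}$ and so $\|b-P\|_\infty>1/(4\ell)$. In both cases the summand is at least $\beta\theta_k^2/4$. The sum in (5) is then at least $\beta nD/4$.

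Suppose instead that every stage ends. The numbers $\delta_k=\ell\|v_k-b_k\|_\infty$ lie in $[1,\ell-1]$, and

$$\delta_{k+1}\le\delta_k-1+\ell\|b_{k+1}-b_k\|_\infty .$$

Hence $\sum_{k<n}\ell\|b_{k+1}-b_k\|_\infty\ge n-\ell\ge\ell^m/2$. During stage $k+1$, some coordinate of $P$ crosses $\ell\|b_{k+1}-b_k\|_\infty$ of the open intervals $((i+\frac14)/\ell,(i+\frac34)/\ell)$. Since $P$ moves at most $\sqrt2/D$ per play, each crossing spends at least $D/(4\ell)$ plays inside the interval, provided $D\ge10\ell$. At these plays $\|b-P\|_\infty\ge1/(4\ell)$ for every $b\in\Gamma$. The sum in (5) is then at least $\beta\ell^{m-2}D/32$.

In both cases, for $D$ large compared with $T$,

$$L_N\ge c\,\ell^{m-2}D\ge c(\log r)^\alpha D.$$

Applying this with $\lfloor D/C\rfloor$ in place of $D$, where $C$ is the constant in (4), proves (a).

PART 2. We prove (b). By Lemma 2, we may assume that the experimenter knows an integer $D\ge1$ with $D_N\le D$. Scale the matrix so that $|a_i|\le\frac12$. The sets

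$$K_t=\{p\in\Sigma:|Q(\tau)-\tau p|\le D\text{ for all }\tau\le t\}$$

are known to him and decrease with $t$. They have diameter at most $2D/t$, and they contain $q$ for $t\le N$. His play after $K_t$ becomes empty is immaterial.

The loss on an interval $(t,t']$ means $(t'-t)F(q)$ minus the payoff there. If a best reply to $p$ is played throughout, and $t'\le N$, this loss is at most

$$(t'-t)|p-q|+D.\tag{6}$$

A *doubling block* plays a best reply to $Q(t)/t$ on $(t,2t]$, as in [2]. By (6), such a block, or an initial part of one, loses at most $2D$.

Put $d=s-1$, $n=\lceil\log r\rceil$, $\kappa=1/n$ and $\rho=\kappa^{d+1}$. We may assume $n\ge2^s$. Let $g_i$ be the projection of $a_i$ on $H$. Partition the rows into $O(\rho^{-d})$ *classes*, within each of which the $g_i$ differ by at most $\rho$. For a class $R$, let $g_R$ be one of its $g_i$, and let $F_R(p)=\max_{i\in R}\langle a_i,p\rangle$. For $p,p'\in\Sigma$,

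$$|F_R(p)-F_R(p')-\langle g_R,p-p'\rangle|\le\rho|p-p'|.\tag{7}$$

Call $R$ *alive* at time $t$ if $F_R(p)=F(p)$ for some $p\in K_t$. In that case $F(q)-F_R(q)\le2D/t$.

The first play is arbitrary. The remaining plays are divided into epochs, each having a main phase and a closing phase.

*Step 1: the start of an epoch.* Let the epoch start at $t_0\ge1$, and let $\mathcal T$ be the family of classes then alive. Let $k\le d$ be the least integer such that some $k$-dimensional affine subspace of $H$ passes within $\kappa^{k+1}$ of $g_R$ for at least $2^{k-d}|\mathcal T|$ classes $R\in\mathcal T$. The value $k=d$ always qualifies.

Let $\mathcal S$ be the family of these classes. Write the subspace as $g_0+E$, with $E$ linear and $g_0\perp E$. Let $\Pi$ be the orthogonal projection on $E$, and put $b_R=\Pi g_R$. If $k\ge1$, minimality shows that every $(k-1)$-dimensional affine subspace is within $\kappa^k$ of $g_R$ for fewer than half the classes in $\mathcal S$.

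Let $\gamma(p)$ be the least number such that $F(p)-F_R(p)\le\gamma(p)$ for at least three quarters of the classes in $\mathcal S$. This function is continuous on $\Sigma$. We claim that if $\gamma(p),\gamma(p')\le\rho D/t$ and $v=p-p'$, then

$$|\Pi v|\le2\kappa\,(D/t+2|v|).\tag{8}$$

At least half the classes in $\mathcal S$ have $0\le F-F_R\le\rho D/t$ at both points. For these, (7) shows that $\langle b_R,\Pi v\rangle$ is within $\kappa^{k+1}(D/t+2|v|)$ of a number independent of $R$. If (8) failed, we would have $k\ge1$, and their $g_R$ would lie within $\frac12\kappa^k+\kappa^{k+1}\le\kappa^k$ of a $(k-1)$-dimensional affine subspace. This contradiction proves (8).

Define the decreasing sets

$$K_t^*=\{p\in K_t:\gamma(p)\le\rho D/t\}.$$

The main phase lasts until the first time $t_1\ge t_0$, if any, at which $K^*_{t_1}$ is empty. If $t_1>t_0$, let $t^*=\min(N,t_1-1)$. It suffices to bound the loss of the main phase on $(t_0,t^*]$, since at most one further play is involved.

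*Step 2: the main phase when $k=d$.* Play a best reply to a point $p^\circ$ that minimizes $\gamma$ on $\Sigma$. Here $\Pi v=v$ on $H$. So for $p\in K^*_{t^*}$, (8) gives $|p-p^\circ|\le D/t^*$, whence $|q-p^\circ|\le3D/t^*$. By (6), the loss is at most $4D$.

*Step 3: the main phase when $k\le m$.* Regard $E$ as a subspace of $\mathbb R^m$. Every row $i$ in a class $R\in\mathcal S$ satisfies $|g_i-g_0-b_R|\le2\kappa$. Together with (8), this gives

$$|\langle a_i-a_{i'},p-p'\rangle|\le C\kappa D/t\tag{9}$$

for all $p,p'\in K_t^*$ and all rows $i,i'$ belonging to classes in $\mathcal S$.

Call $R\in\mathcal S$ *eligible* at time $t$ if $F(p)-F_R(p)\le\rho D/t$ for some $p\in K_t^*$. The eligible family decreases with $t$. It contains at least three quarters of $\mathcal S$ as long as $K_t^*$ is nonempty.

Call $z\in\Sigma$ *refuted* at time $t$ if there are rows $i,i'$ with $\langle a_i-a_{i'},z\rangle\ge0$ but $\langle a_i-a_{i'},p\rangle<0$ for all $p\in K_t^*$. Refutation is permanent. Let $Z$ contain one point of $\Sigma$ for each sign pattern of the numbers $\langle a_i-a_{i'},p\rangle$ that occurs in $\Sigma$. An arrangement of fewer than $r^2$ hyperplanes in dimension $d$ has $O(r^{2d})$ faces, so $\log|Z|=O(n)$. While $K_t^*$ is nonempty, some point of $Z$ is unrefuted.

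We use the centerpoint theorem [10]: a finite nonempty set in a $d$-dimensional affine space has a point in its convex hull such that every closed half-space containing that point contains at least a fraction $1/(d+1)$ of the set.

Divide the phase into rounds. At the start of a round, make the following choices.

1. Let $z$ be a centerpoint of the unrefuted points of $Z$. It is itself unrefuted.
2. List the eligible classes in decreasing order of $F_R(z)$. Call the last $\lceil|\mathcal S|/n\rceil$ of them the *tail*.
3. Let $\mathcal U$ consist of the listed classes down to and including the first member of the tail. For $R\in\mathcal U$, let $i(R)\in R$ attain $F_R(z)$.
4. Let $\nu$ be the image of the uniform distribution on $\mathcal U$ under $R\mapsto b_R$.

At each time $\tau$ of the round, choose for the next play the row $i(R)$ that attains

$$Y(\tau)=\min_{R\in\mathcal U}\big[\langle a_{i(R)},Q(\tau)\rangle+Dw_\nu(b_R)\big].$$

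Here $w_\nu$ is given by Lemma 1. That play earns at least $Y(\tau+1)-Y(\tau)$. The round ends when $z$ is refuted, when no class of the tail is eligible, or when the phase ends.

Up to time $t^*$ there are $O(n)$ rounds. Indeed, when $z$ is refuted, so is a fraction at least $1/s$ of the points of $Z$ that were unrefuted at the start of the round. When the tail is exhausted, at least $|\mathcal S|/n$ classes have ceased to be eligible.

Next we show that, at every time $\tau\le t^*$ from the start of a round to its end inclusive,

$$0\le F(p)-\langle a_{i(R)},p\rangle\le C\kappa D/\tau\qquad(R\in\mathcal U,\ p\in K^*_\tau).\tag{10}$$

Suppose first that the round has not ended. Some class of the tail is eligible, so it contains a row $i'$ within $\rho D/\tau$ of optimal at some point of $K_\tau^*$. By the order of the list, $\langle a_{i(R)}-a_{i'},z\rangle\ge0$. Since $z$ is unrefuted, the same inequality holds at some point of $K^*_\tau$. Finally, because $p\in K_\tau^*$, some row $i''$ in a class of $\mathcal S$ is within $\rho D/\tau$ of optimal at $p$. Using (9) to transfer the comparisons of $i''$ with $i'$, and of $i'$ with $i(R)$, to the point $p$, we obtain (10). At the ending time, (10) follows from the case $\tau-1$ with the constant doubled.

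Fix $p\in K^*_{t^*}$, and put $e(\tau)=Q(\tau)-\tau p$. For $\tau\le t^*$ this is a vector in $H$ of norm at most $D$. By (10), throughout each round up to time $t^*$,

$$Y(\tau)=\tau F(p)+\langle g_0,e(\tau)\rangle-D\,\Phi_\nu\big(-\Pi e(\tau)/D\big)+O(\kappa D).$$

Sum the increments of $Y$ over the rounds. We have $|g_0|\le1$, $|\Phi_\nu|\le1$ on $B_1$, $n\kappa=1$ and $t^*|F(p)-F(q)|\le D$. Therefore the loss on $(t_0,t^*]$ is at most

$$CD+D\sum\max_{B_1}|\Phi_\nu-\Phi_{\nu'}|,\tag{11}$$

where $\nu,\nu'$ run over the measures of consecutive rounds.

The uniform distribution on $\mathcal U$ is within $4/(3n)$, in total variation, of the uniform distribution on the eligible family. The eligible families are nested and contain at least three quarters of $\mathcal S$. Hence their uniform distributions move a total distance of at most $1/3$. It follows that $\sum\|\nu-\nu'\|\le C$. By Lemma 1, (11) is at most $CD(1+nh^2+I(h)^2)$. With $h=n^{-1/m}$, this is at most

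$$CDn^{1-2/m}\quad\text{if }m\ge3,\qquad CD(\log n)^2\quad\text{if }m=2.\tag{12}$$

*Step 4: the closing phase.* From time $t_1$, play $\lceil\log_2(2/\rho)\rceil$ doubling blocks, at a loss of $O(D\log n)$. The epoch ends at a time $t_2\ge2t_1/\rho$.

If $t_2\le N$, then $q$ belongs to $K_{t_1}$ but not to $K_{t_1}^*$. More than a quarter of the classes in $\mathcal S$ therefore satisfy

$$F(q)-F_R(q)>\rho D/t_1\ge2D/t_2 ,$$

and these are not alive at $t_2$. Each completed epoch thus removes a fraction at least $2^{-d-2}$ of the living classes. There are initially $O(\rho^{-d})$ classes, and at least one survives, so there are $O(\log n)$ epochs. The loss in each is bounded by (12), with a larger constant. Since $1-2/m=\alpha$, this proves (b).

PART 3. We prove (c). Keep the integer $D$, the scaling and the sets $K_t$ of Part 2. Let $t_k=2^kD$ for $k\ge0$. For $p\in\Sigma$ and $v\in\mathbb R^s$, put

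$$\psi_k(p,v)=F(t_kp+v)-t_kF(p),\qquad\delta_k=\psi_k-\psi_{k+1},\qquad\Delta_k(p)=D^{-s-1}\int_{|v|\le3D}\delta_k(p,v)\,dv .$$

Subadditivity and homogeneity of $F$ give $\delta_k\ge0$. Since $|\psi_k(p,v)|\le|v|$, we have $\sum_k\Delta_k(q)\le C$.

Let $V$ be $D$ times a random vector with a fixed smooth density supported in the unit ball. The density $\chi$ of $V$ satisfies $\chi\le CD^{-s}$ and $|\nabla\chi|\le CD^{-s-1}$. The expectation of the row that is a best reply to $t_kp+V$ is

$$\bar a_k(p)=\mathbf E\,\nabla F(t_kp+V)=-\int\psi_k(p,v)\nabla\chi(v)\,dv .$$

In particular, $|\bar a_k(q)-\bar a_{k+1}(q)|\le C\Delta_k(q)$.

Play arbitrarily up to time $t_1=2D$. At time $t_k$, $k\ge1$, choose $p_k\in K_{t_k}$ minimizing $\Delta_k$, and play a best reply to $t_kp_k+V$ on $(t_k,t_{k+1}]$.

Suppose $t_k\le N$. Then $\Delta_k(p_k)\le\Delta_k(q)$, and $u=t_k(p_k-q)$ has norm at most $2D$. Substitution in the definitions gives the identity

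$$\psi_k(p_k,v)-\psi_k(q,v)=\delta_k(q,v+u)-\delta_k(p_k,v-u).$$

Hence $|\bar a_k(p_k)-\bar a_k(q)|\le C\Delta_k(q)$. The mean rows used up to time $N$ therefore have total variation at most $C$.

If the row $a$ is a best reply to $t_kp_k+v=t_kq+v+u$, then

$$F(t_{k-1}q+v+u)\ge F(t_kq+v+u)-t_{k-1}\langle a,q\rangle .$$

Equivalently, $t_{k-1}(F(q)-\langle a,q\rangle)\le\delta_{k-1}(q,v+u)$. Taking expectations gives

$$t_k\big(F(q)-\langle\bar a_k(p_k),q\rangle\big)\le CD\,\Delta_{k-1}(q).$$

Now write $Q(t)=tq+e(t)$, where $|e(t)|\le D$ for $t\le N$. By the last inequality, the term $tq$ contributes at most $CD$ to the expected loss. By summation by parts and the bound on the variation of the mean rows, so does the term $e(t)$. Thus $\mathbf EL_N\le CD$, and Lemma 2 gives (c). This completes the proof.

## References

1. D. Anderson and D. Leith, *Lazy online gradient descent is universal on polytopes*, arXiv:2004.01739.
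2. L. E. Baum, J. D. Ferguson and M. Katz, *Infinitely repeated matrix games for which pure strategies suffice*, Bull. Amer. Math. Soc. **69** (1963), 467–470.
3. D. Blackwell, *Controlled random walks*, Proc. Internat. Congress Math., Vol. III, North-Holland, Amsterdam, 1956, pp. 336–338.
4. S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke, *Chasing nested convex bodies nearly optimally*, arXiv:1811.00999.
5. T. M. Cover, *Behavior of sequential predictors of binary sequences*, Trans. Fourth Prague Conference on Information Theory (1965), pp. 263–272.
6. A. Delalande and Q. Mérigot, *Quantitative stability of optimal transport maps under variations of the target measure*, arXiv:2103.05934.
7. R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approximation Theory **10** (1974), 227–236.
8. J. Hannan, *Approximation to Bayes risk in repeated play*, Ann. of Math. Studies No. 39, Princeton Univ. Press, 1957, pp. 97–139.
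9. W. Maass and G. Turán, *How fast can a threshold gate learn?*, Computational Learning Theory and Natural Learning Systems, Vol. I, MIT Press, 1994, pp. 381–414.
10. R. Rado, *A theorem on general measure*, J. London Math. Soc. **21** (1946), 291–300.
11. A. Rakhlin and K. Sridharan, *Online learning with predictable sequences*, arXiv:1208.3728.
12. M. Sellke, *Chasing convex bodies optimally*, arXiv:1905.11968.
13. S. Wang and X. Wang, *Quantitative stability of optimal transport via regularization*, arXiv:2610.09640.
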